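# Causal Bayesian Optimization with Unrestricted Hidden Confounders: A Dichotomy for Polynomial Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

When can a good intervention be learned in a large causal system with hidden common causes? Hidden confounders join variables into districts, and the law of a large district cannot be learned from polynomially many samples. We show that it does not have to be learned. What matters is the *width* $w$ of the diagram: the largest, over districts, of the minimum vertex cut between the actions and the district. For $m$ variables with $k$ values each, bounded in-degree and arbitrary hidden confounders, the minimax regret is at most $\mathrm{poly}(m,k)\,k^{w/2}T^{3/4}$ at every horizon $T$. For fixed $k\ge4$, a family of such diagrams admits sublinear-power regret polynomial in $m$ if and only if $w=O(\log m)$. Without feedback between districts, the minimax regret is $\min\{T,\sqrt{k^wT}\}$ up to polynomial factors. With feedback, no bound $\mathrm{poly}(m)\sqrt T$ holds even at width two. The upper bounds extend to kernel mechanisms.

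## 1 Introduction

Experiments in agriculture, medicine and engineering often set many inputs at once and record many intermediate variables. Treating such a system as a black box costs exponentially many trials in the number of inputs. Causal Bayesian optimization (CBO) uses a known causal diagram to avoid this cost (Aglietti et al., 2020). Sussex et al. (2023) proved that modelling each mechanism separately can give an exponential saving, provided that the noise terms are independent.

Hidden confounders break this approach. The unit to be modelled becomes a *district*, a maximal set of variables linked by hidden common causes. A district of $n$ variables can have an arbitrary law on $k^n$ outcomes.

As an example, adapted from Sussex et al., suppose that fertilizer $a_i$, weather $W_i$ and the previous nitrogen level $N_{i-1}$ determine the nitrogen level $N_i$, and that $N_n$ determines the yield. In one field, a hidden climate variable affects every $W_i$ and the yield. In another, a hidden soil variable affects every $N_i$. Both problems have $k^n$ actions and a district too large to estimate. We show that the first needs polynomially many trials and the second exponentially many, and we decide this question for all sparse diagrams.

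**Contributions**

- We prove a regret bound for every diagram that has no exponential dependence on depth or district size and places no restriction on the hidden variables (Theorem 1).
- Without feedback between districts, we obtain the optimal dependence on width and horizon, with no burn-in period (Theorem 2).
- With an elementary converse, this characterizes the sparse diagrams that admit polynomial regret (Corollary 4). We also cover kernel mechanisms (Corollary 5).
- We show that the conditions on feedback, on sparsity and on knowing the diagram cannot be removed (Theorem 6).

## 2 Background and Problem Statement

**Structural causal models.** A *diagram* consists of a directed acyclic graph on nodes $1,\dots,m$ and a collection of hidden variables, each with a specified set of children. At least one root is an *action node*. The other nodes are *observed*.

The nodes are topologically ordered, with action nodes first. Node $m$ is observed, and all other nodes are its ancestors. Hidden variables have only observed children, and each observed node has a private hidden variable. We write $\mathrm{pa}(i)$ for the non-hidden parents of $i$, and $K=\max_i|\mathrm{pa}(i)|$.

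In each round the hidden variables are drawn afresh and independently, from arbitrary unknown laws on arbitrary spaces. Through an unknown map, the hidden parents of an observed node $i$ select a mechanism $F_i$ from a known class $\mathcal F_i$ of conditional densities. Then
$$X_i\sim F_i(\cdot\mid X_{\mathrm{pa}(i)}).$$

The *districts*, or c-components, are the connected components of the relation "share a hidden parent" on the observed nodes. The law $\theta$ of $F=(F_i)_i$ on $\mathcal F=\prod_i\mathcal F_i$ is therefore a product over districts.

**Interventions.** An action $a\in\mathcal A$ assigns a value to each action node. For the upper bounds, $\mathcal A$ may be any set of assignments, so cardinality constraints are allowed.

**Problem statement.** In round $t$ the agent chooses $a_t$, sees all observed nodes, and receives $y(X_m)\in[0,1]$ for a known function $y$. For any law $\pi$ on $\mathcal F$, let $P_a^\pi$ be the law of $X$ under action $a$ when $F\sim\pi$. Let $J(a,\pi)$ be the mean reward. Both are linear in $\pi$.

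**Performance metric.** The cumulative regret and the minimax regret are
$$R_T=\sum_{t=1}^T\Big[\max_aJ(a,\theta)-J(a_t,\theta)\Big],\qquad R_T^*=\inf_{\text{policy}}\ \sup_\theta\ \mathbb E R_T .$$

**Regularity assumptions.** Each action node takes at most $k$ values. Each $\mathcal F_i$ is finite, and its densities are bounded by $k$ with respect to a probability measure $\lambda_i$. Put
$$L=\log|\mathcal A|+\log|\mathcal F| .$$

In the *tabular model*, every node takes $k$ values, all actions are allowed, $\mathcal F_i$ contains all deterministic tables, and $y$ attains both $0$ and $1$. This is the class of **all** $k$-valued structural causal models with the given diagram. It satisfies the assumptions with $\lambda_i$ uniform and
$$L\le m\,k^K\log k .$$

### 2.1 Related Work

Causal bandits were introduced by Lattimore et al. (2016). Lee and Bareinboim (2018) characterize the interventions that can be optimal under confounding. Sussex et al. (2023) and Yan et al. (2024) bound the regret for nonlinear mechanisms with independent noise, with factors exponential in the depth. Elahi et al. (2026) give Bayesian regret bounds for Thompson sampling with non-manipulable variables.

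Under confounding, Maiti et al. (2022) and Jamshidi et al. (2024) treat identifiable single-node interventions. The guarantees of Acharya et al. (2018) and Sawarni et al. (2023) grow exponentially with district size. Acharya et al. prove that this is necessary for learning the whole model.

General decision-making bounds (Foster et al., 2021) do not directly resolve our question. They pay either for estimating the model, which is exponentially expensive here, or for convexifying the model class, which merges all districts.

Our analysis uses the information-ratio method of Russo and Van Roy (2016), minimax duality as in Lattimore and Szepesvári (2019), and the district factorization of Tian and Pearl (2002). Lemma 2 uses the second-moment argument behind coverability (Lattimore et al., 2016; Xie et al., 2023). Lemma 3 adapts the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). The new step is to measure information about *independent draws of the mechanisms*. The lower bounds use parity constructions, familiar from Shpitser and Pearl (2006), and the group programs of Barrington (1989) and Kilian (1988).

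## 3 Algorithm

**Statistical model.** The agent holds a finitely supported prior over causal models with the given diagram and updates it using all observed variables.

**Acquisition rule.** We analyze Thompson sampling.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Draw a model from the posterior.
> 2. Play its optimal action, with ties broken by a fixed rule.
> 3. Observe $X_t$ and update the posterior.

Our upper bounds hold for the Bayesian regret of Algorithm 1 under every such prior. By duality (Lemma 1), a single policy then satisfies the same bound for every model. We make no claim about computational efficiency.

**Hard interventions.** Intervening on a fixed target set deletes its incoming edges and turns its members into action nodes, so this is a special case of our setting.

Given a list $\mathcal I$ of target sets, run one policy per set for $T_0$ rounds. Then sample from the actions played by the policy with the highest total reward. If each policy has expected regret at most $R$ on its own set, the Azuma–Hoeffding inequality bounds the total expected regret by
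$$|\mathcal I|T_0+T\Big(R/T_0+\sqrt{2\log(2|\mathcal I|)/T_0}\Big).$$
Polynomial guarantees thus extend to polynomially long lists.

## 4 Theoretical Analysis

**Definition (width).** For a district $D$, let $w(D)$ be the smallest size of a set of nodes outside $D$ that meets every directed path from an action node to $D$. The set may contain action nodes. The *width* of the diagram is $w=\max_Dw(D)$.

**Definition (feedback).** A diagram is *feedback-free* if its districts can be ordered so that no edge leads from a later district to an earlier one.

The width is computed by one maximum flow per district. The climate example has width two and has feedback. The soil example has width $n$.

**Theorem 1.** *For every diagram and every $T\ge1$,*
$$R_T^*\le 10\,m\sqrt{k^wL}\;T^{3/4}.$$

**Theorem 2.** *For every feedback-free diagram and every $T\ge1$,*
$$R_T^*\le m^2\sqrt{k^wL\,T}.$$

The law $\theta$ may have exponentially many parameters, but one draw from it has entropy at most $L$. The proofs introduce *ghosts*: independent draws from $\theta$ that the agent never sees. A round with large regret must reveal information about the ghosts and the optimal action, and little such information exists.

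One ghost suffices without feedback. In general we use up to $\sqrt T$ ghosts, because conditioning on them makes the districts nearly independent under the posterior.

**Theorem 3.** *In the tabular model with $k\ge4$ and $w\ge1$,*
$$R_T^*\ge\tfrac1{32}\min\Big\{T,\sqrt{\lfloor k/2\rfloor^{w}\,T}\Big\}.$$
*For feedback-free diagrams this holds for all $k\ge2$, with $k$ in place of $\lfloor k/2\rfloor$.*

For feedback-free tabular models, Theorems 2 and 3 determine $R_T^*$ at every horizon up to a factor polynomial in $m$ and $k^K$. For general diagrams we obtain the following.

**Corollary 4 (dichotomy).** *Fix $k\ge4$ and a family of diagrams with $K=O(\log m)$. In the tabular model the following are equivalent.*

1. *There are $C,c>0$ such that $R_T^*\le Cm^CT^{1-c}$ for every diagram in the family and every $T$.*
2. *The family has $w=O(\log m)$.*

*Proof.* Under (2), both $k^w$ and $L$ are polynomial in $m$, so Theorem 1 gives (1). Under (1), Theorem 3 at $T=2^w$ gives $2^{cw}\le32Cm^C$ whenever $w\ge1$. ∎

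We next consider continuous mechanisms that depend arbitrarily on their hidden parents $U_i$:
$$X_i=f_i(X_{\mathrm{pa}(i)},U_i)+\omega_i .$$
Assume that each $f_i(\cdot,u)$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a kernel bounded by one. The $\omega_i$ are independent, with a known density $\rho$ supported on $[-1,1]$ whose square root is Lipschitz on $\mathbb R$. The reward is $X_m$.

Each action node takes at most $k$ values in $[-1,1]$, where $k\ge(2B+2)\|\rho\|_\infty$. Let $\mathcal E(\alpha)$ bound the logarithm of the sup-norm $\alpha$-covering number of each RKHS ball, on the cube with side $[-B-1,B+1]$.

**Corollary 5 (kernel mechanisms).** *For every $\alpha>0$,*
$$R_T^*\le C_{B,\rho}\,m^{5/2}k^{w/2}\Big(T^\gamma\sqrt{\log k+\mathcal E(\alpha)}+\alpha T\Big),$$
*with $\gamma=1/2$ for feedback-free diagrams and $\gamma=3/4$ in general.*

For the squared exponential kernel, $\mathcal E(\alpha)=O(\log^{K+1}(1/\alpha))$ (Zhou, 2002), giving $T^\gamma$ up to logarithms. For every Matérn kernel, $\mathcal E(\alpha)=O(\alpha^{-2})$ (Birman and Solomyak, 1967), giving $T^{(1+\gamma)/2}$. Neither exponent depends on the depth. Unlike Sussex et al. (2023), we need finitely many action values and a noise density.

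## 5 Necessity of the Conditions

**Theorem 6.** *Let $r\ge4$ be a power of two.*

*(a) Feedback. There is a binary tabular model with $m=O(r^3)$, $K\le4$ and $w\le2$ such that $R_T^*\ge2^{(r-9)/2}\sqrt T$ for some $T=2^{O(r^2)}$.*

*(b) In-degree. There is a binary tabular model without confounders, with $m=O(r)$, $K=2r+3$ and $w\le2$, such that $R_T^*\ge T/8$ at $T=2^{r-3}$.*

*(c) Unknown diagram. There are $2^r$ feedback-free diagrams on a common set of $O(r^2)$ nodes, with $k=120$, $K\le3$ and $w\le3$, such that an agent who knows only this list has worst-case expected regret at least $T/2$ at $T=2^{r-1}$.*

Part (a) rules out extending Theorem 2 to all diagrams, even with extra factors polynomial in $m$, $k^w$ and $\log T$. Part (b) shows that the exponential dependence on $K$ is necessary. Part (c) shows that knowing the diagram can save exponentially many trials, even among diagrams that are each tractable.

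## 6 Conclusion

On sparse diagrams, hidden confounding prevents polynomial regret exactly when too many disjoint paths lead from the actions into one district. The size of the districts and the complexity of the hidden variables are no obstacle.

We have not determined the best exponent of $T$ in the presence of feedback: $3/4$ is attainable with polynomial constants, and $1/2$ is not. Efficient computation also remains open.

## A Appendix

### A.1 Background

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathrm{TV}\le H\le\sqrt{\mathrm{KL}}$. Both $\mathrm{TV}$ and $H^2$ are jointly convex and satisfy data processing. For random laws, $(\mathbb EH^2)^{1/2}$ satisfies the triangle inequality.

Let $P\otimes M$ denote the joint law built from a marginal $P$ and a Markov kernel $M$. Then
$$H(P\otimes M,Q\otimes M)=H(P,Q),\qquad H^2(Q\otimes M,Q\otimes M')=\mathbb E_QH^2(M,M').$$
The same identities hold for $\mathrm{TV}$, without the squares. The triangle inequality and data processing now give
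$$\mathbb E_QH^2(M,M')\le4H^2(P\otimes M,Q\otimes M').\tag{1}$$

**Lemma 1.** *If every finitely supported prior admits a policy with Bayesian regret at most $R$, then $R_T^*\le R$.*

*Proof.* Represent a policy by the products $\phi_t(a_{1:t}\mid x_{1:t-1})\in[0,1]$ of its action probabilities. Up to null sets, these are exactly the nonnegative solutions of $\sum_{a_t}\phi_t=\phi_{t-1}$ with $\phi_0=1$. They form a convex, weak-* compact subset of a finite product of $L^\infty$ spaces.

The observations have densities with respect to $\bigotimes_i\lambda_i$, so the expected regret of each model is linear and weak-* continuous in $\phi$. The Bayesian regret is also linear in the prior. Fan's (1953) theorem permits exchanging minimum and supremum for a convex–concave function that is lower semicontinuous on a compact minimizing domain. ∎

### A.2 Proofs of the upper bounds

We first convert a small cut into a change-of-measure inequality. We then bound the regret of one round and sum over rounds.

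#### A.2.1 Decoupling through a cut

**Lemma 2.** *Fix a district $D$ and a law $\pi$ on $\mathcal F$. Let $(A,h)$ be a random pair, where $A$ is an action and $h\ge0$ is a bounded function of $x_{D\cup\mathrm{pa}(D)}$. Let $A'$ have the law of $A$ and be independent of the pair. Then*
$$\mathbb E\int h\,dP_A^\pi\le k^{w/2}\Big(\mathbb E\int h^2\,dP_{A'}^\pi\Big)^{1/2}.$$

*Proof.* Let $S$ be a minimum cut for $D$. Modify the system by drawing each observed node $i\in S$ from $\lambda_i$ and each action node in $S$ uniformly, all independently. The original joint law is at most $k^{|S|}$ times the modified one.

In the modified graph, no action node outside $S$ is an ancestor of $D$. Hence the modified law $\nu$ of $X_{D\cup\mathrm{pa}(D)}$ does not depend on the action. The original marginal under $a$ therefore has a density $p_a\le k^w$ with respect to $\nu$.

Put $\bar p=\mathbb Ep_A$. By Cauchy–Schwarz, with $0/0=0$,
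$$\mathbb E\int p_Ah\,d\nu\le\Big(\mathbb E\int\frac{p_A^2}{\bar p}\,d\nu\Big)^{1/2}\Big(\mathbb E\int\bar p\,h^2\,d\nu\Big)^{1/2}.$$
The first factor is at most $k^{w/2}$, because $\mathbb Ep_A^2\le k^w\bar p$. ∎

#### A.2.2 The regret of one round

Let $(A,\theta)$ be a random pair with finitely many values, where $A$ is an action and $\theta$ is a product law over the districts $D_1,\dots,D_d$. Note that $d\le m-1$. Let $A'$ have the law of $A$ and be independent of everything else. Define
$$\Delta=\mathbb EJ(A,\theta)-\mathbb EJ(A',\theta).$$

Given $(A,\theta)$, draw ghosts $\Phi_0,\Phi_1,\dots$ independently from $\theta$. A superscript $j$ denotes the component for district $D_j$. Set
$$Z_n=(A,\Phi_1,\dots,\Phi_n),\qquad\pi_n=\mathbb E[\theta\mid Z_n],\qquad\bar\pi=\mathbb E\theta .$$
The mixture $\pi_n$ need not be a product. Let $\tilde\pi_n$ be the product of its district marginals, and put
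$$\tau_n=\mathbb E\,\mathrm{KL}(\pi_n\|\tilde\pi_n),\qquad\delta_n^2=\mathbb EH^2\big(P_{A'}^{\pi_n},P_{A'}^{\bar\pi}\big).$$

**Lemma 3.** *For every $N\ge1$, $\ \sum_{n=0}^{N-1}\tau_n\le\log|\mathcal F|$.*

*Proof.* The conditional law of $\Phi_{n+1}$ given $Z_n$ is $\pi_n$. Hence
$$\tau_n=\sum_jI(\Phi_{n+1}^j;\Phi_{n+1}^{<j}\mid Z_n).$$
Since $\theta$ is a product, replacing $\Phi_{n+1}^j$ by $\Phi_0^j$ preserves its joint law with $(\Phi_{n+1}^{<j},Z_n)$. The $j$th term is thus at most $I(\Phi_0^j;\Phi_{n+1}\mid Z_n)$. By the chain rule, these terms sum over $n$ to
$$I(\Phi_0^j;\Phi_1,\dots,\Phi_N\mid A)\le\sum_{i\in D_j}\log|\mathcal F_i|.$$
Now sum over $j$. ∎

**Lemma 4.** *For every $n\ge0$, $\ \Delta\le4m\,k^{w/2}(\delta_n+\sqrt{\tau_n})$.*

*Proof.* Drop the index $n$. Let $(\pi',\tilde\pi')$ be a copy of $(\pi,\tilde\pi)$ independent of everything else. By linearity, $\Delta=\mathbb E[J(A,\pi)-J(A,\pi')]$. Therefore
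$$\Delta\le2\sqrt\tau+\mathbb E\,\mathrm{TV}\big(P_A^{\tilde\pi},P_A^{\tilde\pi'}\big).\tag{2}$$

Under the product law $\tilde\pi$, the density of the observed nodes up to $i$ is $\prod_DQ_{D,i}$, where
$$Q_{D,i}(x)=\sum_{f_D}\tilde\pi_D(f_D)\prod_{l\in D,\ l\le i}f_l(x_l\mid x_{\mathrm{pa}(l)}).$$
For $i\in D$, the conditional density of $X_i$ given the earlier nodes is thus $q_i=Q_{D,i}/Q_{D,i-1}$. We set $q_i=1$ where the denominator vanishes. This density depends on the earlier nodes, including the action, only through $D\cup\mathrm{pa}(D)$.

Define $q_i'$ from $\tilde\pi'$ in the same way, and let $h_i=H(q_i,q_i')$, a function of those earlier nodes. Replacing the conditionals one at a time gives
$$\mathrm{TV}\big(P_A^{\tilde\pi},P_A^{\tilde\pi'}\big)\le\sum_i\int h_i\,dP_A^{\tilde\pi'}.$$
Apply Lemma 2 conditionally on $\tilde\pi'$, then Jensen's inequality, then (1):
$$\mathbb E\int h_i\,dP_A^{\tilde\pi'}\le k^{w/2}\Big(\mathbb E\int h_i^2\,dP_{A'}^{\tilde\pi'}\Big)^{1/2}\le2k^{w/2}\Big(\mathbb EH^2\big(P_{A'}^{\tilde\pi},P_{A'}^{\tilde\pi'}\big)\Big)^{1/2}.$$
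The triangle inequality along $\tilde\pi,\pi,\bar\pi,\pi',\tilde\pi'$ bounds the last square root by $2\sqrt\tau+2\delta$. There are at most $m-1$ observed nodes, so (2) gives the claim. ∎

**Lemma 5.** *If the diagram is feedback-free, then $\Delta\le m^2k^{w/2}\delta_1$.*

*Proof.* Order the districts as in the definition. Write $\Phi=\Phi_1$, $\delta=\delta_1$ and $V_j=(A,\Phi^{j+1},\dots,\Phi^d)$.

Let $M^j$ be the random kernel that generates $X_{D_j}$ from its outside parents using the mechanisms $\Phi^j$. Let $P_a^{\theta,j}$ be the marginal of $P_a^\theta$ on the action nodes and the first $j$ districts. Define
$$P_a^j=\mathbb E[P_a^{\theta,j}\mid V_j],\qquad\bar P_a^j=\mathbb EP_a^{\theta,j},\qquad\hat M^j=\mathbb E[M^j\mid V_j],\qquad\bar M^j=\mathbb EM^j .$$
Let $Q_a^0$ be the point mass at $a$, and let $Q_a^j=Q_a^{j-1}\otimes\bar M^j$. These are the marginals of the system whose mechanisms follow the product of the district marginals of $\bar\pi$.

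***Step 1: a ghost can replace a district.*** Since $\theta$ is a product and there is no feedback,
$$P_a^{\theta,j}=P_a^{\theta,j-1}\otimes\mathbb E[M^j\mid\theta,V_j].$$
The kernel $M^j$ is determined by $V_{j-1}$. Thus the tower property gives
$$P_a^j=\mathbb E\big[P_a^{j-1}\otimes M^j\mid V_j\big].\tag{3}$$
Also, since $Q_a^{j-1}$ is deterministic,
$$Q_a^{j-1}\otimes\hat M^j=\mathbb E\big[Q_a^{j-1}\otimes M^j\mid V_j\big].\tag{4}$$

***Step 2: the independent action.*** Put $e_j^2=\mathbb EH^2(P_{A'}^j,Q_{A'}^j)$, so $e_0=0$. Convexity applied to (3) and (4) gives
$$\mathbb EH^2\big(P_{A'}^j,\ Q_{A'}^{j-1}\otimes\hat M^j\big)\le e_{j-1}^2.\tag{5}$$
Averaging both laws over $V_j$ gives
$$\mathbb EH^2(\bar P_{A'}^j,Q_{A'}^j)\le e_{j-1}^2.\tag{6}$$
Since $V_j$ is a function of $Z_1$, convexity and data processing give $\mathbb EH^2(P_{A'}^j,\bar P_{A'}^j)\le\delta^2$. Hence $e_j\le e_{j-1}+\delta$, and so $e_j\le j\delta$.

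Let $h_j=H(\hat M^j,\bar M^j)$, a function of the outside parents of $D_j$. By (5) and the triangle inequality,
$$\Big(\mathbb E\int h_j^2\,dQ_{A'}^{j-1}\Big)^{1/2}\le e_{j-1}+e_j\le(2j-1)\delta.\tag{7}$$

***Step 3: the action $A$.*** Put $u_j=\mathbb E\,\mathrm{TV}(P_A^j,Q_A^j)$, so $u_0=0$. Since $A$ is part of $V_j$, we may set $a=A$ in (3) and (4). Convexity, Lemma 2 and (7) give
$$u_j\le u_{j-1}+\mathbb E\int h_j\,dQ_A^{j-1}\le u_{j-1}+(2j-1)k^{w/2}\delta .$$
Thus $u_d\le d^2k^{w/2}\delta$.

Finally, $\Delta=\mathbb E\int y\,dP_A^d-\mathbb E\int y\,d\bar P_{A'}^d$, and $A$ and $A'$ have the same law. Comparing both terms with $Q^d$ and using (6),
$$\Delta\le u_d+e_{d-1}\le d(d+1)k^{w/2}\delta\le m^2k^{w/2}\delta.\qquad∎$$

#### A.2.3 Proofs of Theorems 1 and 2

Draw $\theta$ from the prior, let $A$ be its optimal action, and run Algorithm 1. Draw the ghosts once, independently of the interaction given $\theta$.

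Condition on the history $\mathcal D_{t-1}$. The ghosts are still independent draws from $\theta$, and $a_t$ is an independent copy of $A$. So Section A.2.2 applies. Write $\Delta_t,\delta_{n,t},\tau_{n,t}$ for its quantities. The Bayesian regret is $\sum_t\mathbb E\Delta_t$.

Given the history, $a_t$ and $Z_n$, the observation has law $P_{a_t}^{\pi_n}$. Without $Z_n$ it has law $P_{a_t}^{\bar\pi}$. By $H^2\le\mathrm{KL}$ and the chain rule,
$$\sum_{t=1}^T\mathbb E\delta_{n,t}^2\le\sum_{t=1}^TI(Z_n;a_t,X_t\mid\mathcal D_{t-1})\le\log|\mathcal A|+n\log|\mathcal F|.\tag{8}$$

For Theorem 2, take $n=1$. Lemma 5, (8) and Cauchy–Schwarz bound the Bayesian regret by $m^2\sqrt{k^wLT}$.

For Theorem 1, let $N=\lceil\sqrt T\rceil\le2\sqrt T$. Lemma 3 holds in every round, so some fixed $n<N$ satisfies $\sum_t\mathbb E\tau_{n,t}\le TL/N$. Lemma 4 and (8) then bound the Bayesian regret by
$$4m\,k^{w/2}\sqrt T\Big(\sqrt{NL}+\sqrt{TL/N}\Big)\le10\,m\sqrt{k^wL}\;T^{3/4}.$$
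Lemma 1 completes both proofs. ∎

#### A.2.4 Proof of Corollary 5

All variables lie in $[-B-1,B+1]$, and their conditional densities with respect to the uniform law are at most $k$. Rescale the reward to $[0,1]$.

Round each $f_i(\cdot,u)$ to an $\alpha$-net of its RKHS ball. This associates with each true model a product law $\theta$ on a finite class, with $L\le m(\log k+\mathcal E(\alpha))$.

Rounding moves each conditional law by at most $C_\rho\alpha$ in Hellinger distance. Lower bounds on the conditional affinities $1-H^2/2$ multiply along the nodes. By convexity, the true and rounded laws of $X$ are therefore within $\eta=C_\rho\sqrt m\,\alpha$ under every action.

Run Algorithm 1 with a prior on the true models. Let $A$ be the true optimal action, and draw the ghosts from the rounded law $\theta$. Lemmas 3–5 still apply, since they do not require $A$ to be optimal for $\theta$.

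The regret of round $t$ is at most $\Delta_t+2\eta$. By convexity and the triangle inequality, $\delta_{n,t}$ exceeds its counterpart for the true observation laws by at most $2\eta$. That counterpart satisfies (8). Each bound of Section A.2.3 thus increases by $O(m^2k^{w/2}\eta T)$. Lemma 1 uses only the existence of densities, so it applies as before. ∎

### A.3 Proofs of the lower bounds

#### A.3.1 Masking

Consider a set of nodes connected through shared hidden parents. Choose a spanning tree, and store one independent fair bit per tree edge in the corresponding hidden variable. Each node outputs a bit $\beta_i$ plus the bits of its incident edges, modulo two.

If $\beta$ is independent of the edge bits, the output vector is uniform subject to having parity $\bigoplus_i\beta_i$. It therefore reveals only this parity.

We say that a node *tests* a condition if it adds a private fair bit to $\beta_i$ when the condition fails. If any test fails, the parity is a fresh fair bit.

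#### A.3.2 Proof of Theorem 3

Choose $D$ with $w(D)=w$. By Menger's theorem, there are $w$ directed paths from action nodes that end on first entering $D$ and are disjoint outside $D$.

Put $k'=\lfloor k/2\rfloor$. Let each observed variable encode a signal with $k'$ values and one parity bit. Action values are mapped onto signals by a fixed surjection. Signals are copied along the paths, so the action chooses which of $M=(k')^w$ signal vectors reaches $D$.

Fix a secret vector $s$. Each node of $D$ tests whether its incoming signals agree with $s$, and one node also adds a private $\mathrm{Bernoulli}(1/2+\varepsilon)$ bit. Mask these bits. Sum them along a directed tree from $D$ to node $m$, using the parity registers, and let the sum be the reward.

The reward is $\mathrm{Bernoulli}(1/2+\varepsilon)$ if the action sends $s$, and fair otherwise. Given the action and reward, the other observations have a law that does not depend on $s$. This is an $M$-armed Bernoulli bandit.

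In a feedback-free diagram, the signals travel through districts before $D$, and the parity bits through $D$ and later districts. No node needs both, so we may take $k'=k$.

Let $\varepsilon=\frac18\min\{1,\sqrt{M/T}\}$. When all arms are fair, some arm $s$ has at most $T/M\le T/2$ expected plays. The KL divergence from this run to the run with secret $s$ is at most $4\varepsilon^2T/M\le1/16$. By Pinsker's inequality, $s$ has at most $3T/4$ expected plays in the latter run. The regret there is at least $\varepsilon T/4$. ∎

#### A.3.3 Proof of Theorem 6(a) and (b)

***Construction for (a).*** Put $\ell=2r+2$ and $\mu=2^{-(r-1)\ell}$. There are $r$ special districts, each with one hidden parent common to all its nodes. District $j$ draws a uniform colour $c_j\in\{0,1\}^\ell$ and displays it on $\ell$ nodes.

An action is a pair $(a,b)$ with $a\in\{0,1\}^r$ and $b_2,\dots,b_r\in\{0,1\}^\ell$. Put $b_1=0$. A chain of unconfounded nodes, checking one bit at a time, computes the flag
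$$E=\mathbf 1[c_j\oplus c_1=b_j\text{ for all }j].$$

Draw a secret action $(a^*,b^*)$ uniformly. Independently for each colour $c$, draw bits $g_1(c),\dots,g_r(c)$ uniformly subject to odd parity. These choices define the model and stay fixed over all rounds.

District $j$ has one node for each of the following tests:

- $E=1$;
- $a_j=a_j^*$;
- each bit of each equation $c_l=c_j\oplus b_j^*\oplus b_l^*$, for $l\ne j$.

Each test node knows $c_j$ through its hidden parent and has one other parent. One test node also adds $g_j(c_j\oplus b_j^*)$. Mask the bits within each district, and let $o_j$ be the parity of district $j$. An unconfounded chain sums all masked bits, so the reward is $\bigoplus_jo_j$.

Here $m=O(r^3)$ and $K\le4$. The set $\{E,a_j\}$ cuts the actions from district $j$. Each chain node has at most two parents that are actions or descendants of actions. Thus $w\le2$.

***Analysis.*** Call a round *active* if $b=b^*$ and $E=1$. If the round is active and $a_j=a_j^*$, then $o_j=g_j(c_1)$. Otherwise $o_j$ is a fresh fair bit. The secret action has mean reward $(1+\mu)/2$, and every other action has mean $1/2$.

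Call an active round *bad* if $a=a^*$, or if its colour $c_1$ appeared in an earlier active round. An active round that is not bad exposes a proper subset of the bits $g_j(c_1)$ at a new colour. These bits are independent and fair. Until the first bad round, the run can therefore be coupled with a null run in which all $o_j$ are always fair. In the null run, the history is independent of the secret.

Let $T=2^{r-3}\mu^{-2}$. In the null run, each of the following events has probability at most $1/8$.

1. Some active round has $a=a^*$. The expected number of such rounds is $T\mu^22^{-r}=1/8$.
2. There are more than $2^r$ active rounds. Their expected number is $T\mu^2=2^{r-3}$.
3. The colour $c_1$ repeats among the first $2^r$ active rounds. Since $c_1$ is independent of the differences $c_j\oplus c_1$, this has probability at most $2^{2r-1-\ell}=1/8$.
4. The secret action is played at least $T/2$ times. By Markov's inequality, this has probability at most $2\mu2^{-r}\le1/8$.

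With probability at least $1/2$, none of these occurs. The two runs then agree, and the regret is at least $\mu T/4$. Hence
$$R_T^*\ge\mu T/8=2^{(r-9)/2}\sqrt T .$$

***Part (b).*** Use a single colour $c$, displayed on $\ell$ independent roots, and omit $b$ and $E$. Node $j$ reads $c$ and $a_j$. It outputs $g_j(c)$ if $a_j=a_j^*$, and a private fair bit otherwise. A chain sums the outputs. Then $m=O(r)$, $K=2r+3$ and $w\le2$. The same analysis applies with $\mu=1$ and every round active. ∎

#### A.3.4 Proof of Theorem 6(c)

Let $e$ be the identity of $S_5$ and put $n=r^2$. Barrington's (1989) theorem, applied to a binary tree of AND gates, gives indices $i_1,\dots,i_n$, maps $h_j:\{0,1\}\to S_5$ and an element $\sigma\ne e$ such that
$$\prod_{j=1}^nh_j(z_{i_j})=\begin{cases}\sigma&\text{if }z=(1,\dots,1),\\ e&\text{for all other }z\in\{0,1\}^r.\end{cases}$$

Actions are $a\in\{0,1\}^r$. Consider the joint law in which $G_0=e$, the variables $G_1,\dots,G_n$ are independent and uniform on $S_5$, and
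$$W_{j,v}=G_{j-1}^{-1}\,h_j\big(\mathbf 1[a_{i_j}=v]\big)\,G_j,\qquad v\in\{0,1\}.\tag{9}$$

For a secret $s\in\{0,1\}^r$, put $v_j=s_{i_j}$ and generate this law as follows. Make $W_{j,v_j}$ a uniform root. Compute $G_j$ by solving (9) with $v=v_j$. Then compute $W_{j,1-v_j}$ from (9). The diagram depends on $s$, but the law of $(G,W)$ under each action does not.

Add a district of nodes
$$C_j=U_{j-1}^{-1}W_{j,v_j}U_j,$$
where $U_0=U_n=e$ and $U_1,\dots,U_{n-1}$ are hidden, independent and uniform. Given $(G,W)$, the vector $C$ is uniform subject to
$$C_1\cdots C_n=\prod_{j=1}^nW_{j,v_j}=\sigma^{\mathbf 1[a=s]}G_n .$$
A chain computes this product, and the reward is $\mathbf 1[C_1\cdots C_n\ne G_n]=\mathbf 1[a=s]$. Add an unused edge from $W_{j,1-v_j}$ to the $j$th chain node, so that every node is an ancestor of the reward.

Every in-degree is at most three. The district of the $C_j$ has only unconfounded observed roots as parents, and all other districts are single nodes. The diagram is therefore feedback-free, with $w\le3$.

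For $a\ne s$, the law of the observations does not depend on $s$. If $s$ is uniform, the agent plays it within $T=2^{r-1}$ rounds with probability at most $1/2$. Its expected regret is thus at least $T/2$. ∎
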